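# Phase-Only Spectral Kernel Networks: Quadratic Width Is Necessary and Sufficient to Remove Bad Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

The complex-valued spectral kernel network CosNet passes Fourier features through layers whose weights all have modulus one. This halves the number of parameters per layer, but confines training to a torus, where the landscape theory of deep linear networks does not apply. We determine, up to an absolute constant, the width at which such layers stop creating local minima. For a network with $s$ outputs and any smooth convex loss, every local minimum over the phases and the output layer is global once the hidden widths are at least $4s^2$. This holds for every depth, every number of features and every data set. From width $(2s+1)^2$, all strict sublevel sets are also connected. The quadratic order is necessary. Width $2s$ already represents every linear map, yet up to width $s(s+1)/2$ the square loss can have stable local minima that explain an arbitrarily small fraction of the target. The results also apply to the unit-modulus matrix factorization used in hybrid precoding.

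## 1 Introduction

A complex weight both rescales a wave and shifts it in time. A weight of modulus one only shifts it. Xue *et al.* [2023] build their complex-valued spectral kernel network (CosNet) from such weights: a non-stationary Fourier feature map is followed by layers $W=\cos(A)+i\sin(A)$ and a classifier. The same constraint governs the analog stage of hybrid precoders in wireless communication (El Ayach *et al.* [2014]).

The cost of this constraint in representation is small. One phase-only layer of width $2s$, followed by a free output layer, realizes every linear map with $s$ outputs (Sohrabi and Yu [2016]).

However, its cost in optimization is much less clear. Xue *et al.* [2023] name local minima as the limitation of their model and leave optimization to future work. For unconstrained linear layers, width $s$ excludes spurious local minima (Laurent and von Brecht [2018]). That proof perturbs the weights by rank-one matrices, which a phase-only layer cannot do. It is not evident that any width independent of the number of features suffices.

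In this paper, we show that such a width exists and that it is quadratic in the number of outputs. Our contributions are as follows:

- We prove that phase-only networks of any depth have no spurious local minima when their hidden widths are at least $4s^2$.
- We construct arbitrarily poor local minima at every width from $2$ to $s(s+1)/2$. They persist on an open set of targets.
- For one phase-only layer of quadratic width, we prove that a second-order method with weight decay fits any target in polynomially many steps from any initialization.
- We prove that strict sublevel sets are connected from width $(2s+1)^2$. Consequently the whole CosNet, with trainable frequencies, has no spurious valleys when it has at least as many features as samples.

## 2 Related Work

**Loss landscapes** Baldi and Hornik [1989] and Kawaguchi [2016] excluded spurious local minima for linear networks with square loss. Laurent and von Brecht [2018] treated all differentiable convex losses. Connected sublevel sets and spurious valleys were studied by Freeman and Bruna [2017], Venturi *et al.* [2019] and Nguyen [2019]. Liu [2021] considered complex weights with quadratic activations. These results concern unconstrained weights. General arguments based on a redundant neuron (Haeffele and Vidal [2017]) need a width of the order of the dimension of the represented object, which here is $sN$ for $N$ features.

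We borrow three devices from this literature. They are moving a local minimum without changing the end-to-end map (Laurent and von Brecht [2018]), testing a flat direction against a mixed second derivative (see Levin *et al.* [2024]), and building paths with spare neurons (Freeman and Bruna [2017]).

**Phase-only factorization** Hybrid precoding leads to minimizing $\|VW-F\|$ with $V$ free and $W$ phase-only. Zhang *et al.* [2005] and Sohrabi and Yu [2016] give closed-form exact solutions at width $2s$. Yu *et al.* [2016] introduced alternating manifold optimization for the problem, without a guarantee of global optimality. To our knowledge, the width at which its spurious local minima disappear was not known.

## 3 Landscape of Phase-Only Networks

We first fix the notation and the architecture, and then state and discuss the results. Complete proofs are in the Supplementary Material below.

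### 3.1 Preliminary

**Notations** We write $\mathbb T^{r\times m}$ for the complex $r\times m$ matrices whose entries have modulus one. Such a matrix is $W=e^{iA}$ entrywise, with real phases $A$ taken modulo $2\pi$. Derivatives in $W$ are taken with respect to $A$. Complex matrices carry the real inner product $\langle X,Y\rangle=\Re\operatorname{tr}(X^*Y)$ and its norm $\|\cdot\|$. The entrywise product is $\circ$.

**Preliminary knowledge** A point is *second-order critical* if the gradient vanishes and the Hessian is positive semidefinite. A local minimum is *spurious* if it is not global. A *spurious valley* of $f$ is a connected component of a set $\{f<\alpha\}$ on which the infimum of $f$ exceeds its global infimum.

Every $z$ with $|z|\le 2b$ has the form $b(e^{i\alpha}+e^{i\alpha'})$. Two neurons therefore reproduce any one row of a matrix, which gives the known fact

$$\{VW: V\in\mathbb C^{s\times r},\ W\in\mathbb T^{r\times m}\}=\mathbb C^{s\times m}\qquad(r\ge 2s).\tag{1}$$

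### 3.2 Overall architecture

CosNet has the feature map

$$\Phi(x)=\frac{1}{\sqrt{4N}}\big(e^{i\Omega^\top x}+e^{i\Omega'^\top x}\big)\in\mathbb C^N .$$

It is followed by layers $W_k\in\mathbb T^{n_k\times n_{k-1}}$ for $1\le k\le L$, where $n_0=N$. As in Equations (11)–(14) of Xue *et al.* [2023], these layers act linearly. We take a linear output layer on the real and imaginary parts. The prediction is then $\Re(X\Phi(x))\in\mathbb R^s$, where

$$X=VW_L\cdots W_1,\qquad V\in\mathbb C^{s\times n_L}.$$

For fixed frequencies, training minimizes

$$f(\theta)=\mathcal L(VW_L\cdots W_1),\qquad\theta=(W_1,\dots,W_L,V).\tag{2}$$

For the square loss and for cross-entropy, $\mathcal L$ is smooth and convex on every data set. We call $n_1,\dots,n_L$ the hidden widths.

### 3.3 Analysis of the landscape

**Local minima** Our main theorem has no assumption on the data or the depth.

**Theorem 1.** *Let $\mathcal L:\mathbb C^{s\times N}\to\mathbb R$ be $C^2$. Then $\nabla\mathcal L(X)=0$ in each of the following cases.*

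1. *The point $\theta$ is second-order critical for $f$, and $\operatorname{rank}(W_L\cdots W_2)>4s^2-2s$. For $L=1$, the empty product is the identity of size $n_1$.*
2. *The point $\theta$ is a local minimum of $f$, and all hidden widths are at least $\min\{4s^2,\,N+2s\}$.*

*If $\mathcal L$ is convex, then $\theta$ is a global minimum in both cases.*

The proof rests on a conflict between two optimality conditions. Each modulus constraint has a real Lagrange multiplier. The multipliers of a neuron sum to zero, so half of their absolute mass is negative. The second-order condition allows fewer than $2s$ negative multipliers at each input. Up to phases, the multipliers form a matrix of rank at most $s$, and this leaves room for only $O(s^2)$ neurons with nonzero multipliers.

**Necessity of quadratic width** The order of this count is attained.

**Theorem 2.** *Let $2\le r\le s(s+1)/2$ and $L\ge1$, with $n_1=r$ and all hidden widths at least $r$. Let $\mathcal L(X)=\frac12\|X-F\|^2$. For every $0<\eta<1/s$ there are an $N$ and a nonempty open set of targets $F\in\mathbb C^{s\times N}$ for which $f$ has a local minimum $\theta$, lying in a spurious valley, with*

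$$f(\theta)>(1-\eta)\,\mathcal L(0).$$

*If $r\ge2s$, the global minimum is zero, and spurious local minima already occur for some $N\le4rs$.*

Let $w_L(s)$ be the least $w$ such that hidden widths at least $w$ exclude spurious local minima for all $N$ and all convex $C^2$ losses. Theorems 1 and 2 give, for every $L\geq 1$ and $s\ge2$,

$$\frac{s(s+1)}2<w_L(s)\le4s^2 .$$

Thus the phase constraint at most doubles the width needed for representation, but raises the width needed for a benign landscape from order $s$ to order $s^2$.

The loss in Theorem 2 is a CosNet regression loss. Take $\Omega=\Omega'=(1,\dots,N)$, use $2N+1$ equally spaced inputs in $[0,2\pi)$, and label them by $\Re(F\Phi(x))$. By orthogonality, the mean squared error is $\|X-F\|^2/(2N)$.

**Local search** For one phase-only layer, the counting argument is quantitative. Put

$$f_\mu(W,V)=\mathcal L(VW)+\tfrac\mu2\|V\|^2 .$$

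**Theorem 3.** *Let $L=1$ and $n_1\ge4s^2+2s+1$. Let $\mathcal L$ be $C^2$ with $\nabla^2\mathcal L\preceq\beta I$. Suppose that $\beta,R\ge1$, $0<\mu\le1$ and $0\le\epsilon\le\mu/(3N)$. At every point with $\|\nabla f_\mu\|\le\epsilon$, $\nabla^2f_\mu\succeq-\epsilon I$ and $\|X\|\le R$,*

$$\|\nabla\mathcal L(X)\|^2\le10^5s^7\beta N^2R^2\mu .$$

**Corollary 1.** *Under the same width condition, let $\mathcal L(X)=\frac12\|X-F\|^2$ and $0<\delta\le1$. From any initial point $(W^0,V^0)$, cubic-regularized Newton's method on $f_\mu$, for a suitable $\mu$, reaches $\|VW-F\|^2\le\delta$ in a number of steps polynomial in $N$, $n_1$, $\|F\|$, $\|V^0\|$ and $1/\delta$.*

This is a statement about local search, since (1) already solves the factorization problem in closed form.

**Connectivity** The absence of spurious local minima does not exclude valleys that run to infinity. The next theorem does, and it needs no smoothness.

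**Theorem 4.** *Suppose that all hidden widths are at least $(2s+1)^2$. Then the preimage of every connected open subset of $\mathbb C^{s\times N}$ under $\theta\mapsto X$ is path-connected. In particular, for every convex $\mathcal L$, every nonempty set $\{f<\alpha\}$ is path-connected.*

**Corollary 2.** *Under the same width condition, consider $q\le N$ distinct training inputs and any finite convex loss of the $q$ predictions. As a function of all the parameters $(\Omega,\Omega',W_1,\dots,W_L,V)$, the CosNet training loss has no spurious valleys.*

For $s=2$, all our width conditions hold from width $25$. The binary time-series classifiers of Xue *et al.* [2023] have hidden widths of at least $32$.

## 4 Conclusion

We have shown that phase-only layers create no spurious local minima or valleys once their width is quadratic in the number of outputs, and that no smaller order suffices. Depth and the number of features do not raise this threshold. At a local minimum of a CosNet above the threshold, the phases and the classifier are optimal for the current features, so any remaining suboptimality is due to the frequencies.

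**Limitation** Our bounds on $w_L(s)$ differ by a factor of less than eight, and we do not determine its exact value. Theorem 2 is a worst-case result and does not say how often random initialization fails. We do not exclude local minima in the frequencies, and we do not treat activations inserted between phase-only layers.

---

# Supplementary Material

## 1 Proof of Theoretical Results

**Foundation setting** Let $h:\mathbb C^{s\times m}\to\mathbb R$ be $C^2$, and consider $h(VW)$ with $V\in\mathbb C^{s\times r}$ and $W=e^{iA}\in\mathbb T^{r\times m}$. Put $G=\nabla h(VW)$. Denote the columns of $V,W,G$ by $v_l,w_j,g_j$, and define

$$c_{lj}=g_j^*v_l,\qquad\lambda_{lj}=-\Re(W_{lj}c_{lj}),\qquad K_j=\{a\in\mathbb R^r:V(a\circ w_j)=0\}.$$

The matrix $C=(c_{lj})$ has rank at most $s$, and we write $c_l$ for its rows. Each $K_j$ has codimension at most $2s$. Direct calculation gives

$$\partial_{A_{lj}}h(VW)=-\Im(W_{lj}c_{lj}),\qquad\nabla_Vh(VW)=GW^*,\qquad\sum_j\lambda_{lj}=-\langle(GW^*)_l,v_l\rangle,\tag{3}$$

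where $(GW^*)_l$ is the $l$-th column.

Move the phases of $w_j$ in the direction $a_j\in\mathbb R^r$, and move $V$ in the direction $Z$. The derivative $\dot Y$ of $VW$ has columns $\dot y_j=Zw_j+iV(a_j\circ w_j)$. The second derivative of $h(VW)$ is

$$\nabla^2h[\dot Y,\dot Y]+\sum_jb_j(a_j,Z),\qquad b_j(a,Z)=\sum_l\lambda_{lj}a_l^2+2\Re\big(i\,g_j^*Z(a\circ w_j)\big).\tag{4}$$

A direction $a_j\in K_j$ does not contribute to $\dot Y$.

### 1.1 Absence of spurious local minima

The first lemma uses an Auerbach basis, as in the sensitivity bounds of Langberg and Schulman [2010].

**Lemma 1.** *Let $C\in\mathbb C^{r\times m}$ have rank $d$, and let $S_1,\dots,S_m\subseteq\{1,\dots,r\}$ each have at most $u$ elements. Put*

$$\nu_l=\frac{1}{\|c_l\|_1}\sum_{j:\,l\in S_j}|c_{lj}|,$$

*with $\nu_l=0$ if $c_l=0$. Then $\sum_l\nu_l\le ud$.*

*Proof.* Discard the zero rows and scale the others to have $\ell_1$ norm one. Fix coordinates on the row space, and choose a set $I$ of $d$ rows whose determinant has maximal modulus. By Cramer's rule, every row is a combination of these with coefficients of modulus at most one. Hence $|c_{lj}|\le\sum_{l'\in I}|c_{l'j}|$, and

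$$\sum_l\nu_l=\sum_j\sum_{l\in S_j}|c_{lj}|\le u\sum_{l'\in I}\sum_j|c_{l'j}|=ud.\qquad\square$$

**Lemma 2.** *Fix $V$ and $W$, and let $\mathcal K\subseteq\mathbb C^{1\times r}$ be a complex subspace of dimension $d\ge2s$. For almost every $Z\in\mathbb C^{s\times r}$ with rows in $\mathcal K$, the map $W'\mapsto(V+Z)W'$ from $\mathbb T^{r\times m}$ to $\mathbb C^{s\times m}$ is a submersion at $W$.*

*Proof.* The map acts on each column separately. Its differential in column $j$ fails to be onto exactly when some unit vector $g\in\mathbb C^s$ satisfies

$$g^*(V+Z)\in\mathcal R_j:=\{y\in\mathbb C^{1\times r}:y_lW_{lj}\in\mathbb R\text{ for all }l\}.$$

Since $\mathcal R_j\cap i\mathcal R_j=\{0\}$, the real subspace $\mathcal R_j\cap\mathcal K$ has dimension at most $d$. It therefore has real codimension at least $d$ in $\mathcal K$.

For fixed $g$, the map $Z\mapsto g^*Z$ is onto $\mathcal K$. So the offending $Z$ form an affine space of real codimension at least $d$, or an empty set. The set of offending pairs $(g,Z)$ is thus semialgebraic of dimension at most $(2s-1)+(2sd-d)<2sd$. Its projection to the space of $Z$, which has real dimension $2sd$, has measure zero. Take the union over $j$. $\square$

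**Proof of Theorem 1.**

*Part 1.* Put $D=2s(2s-1)$. Define $Q_k=W_L\cdots W_{k+1}$, with $Q_L=I$, and

$$G_0=\nabla\mathcal L(X),\qquad G_k=G_{k-1}W_k^*.$$

Suppose that $\theta$ is second-order critical and $G_0\ne0$. We show that $\operatorname{rank}Q_1\le D$.

Since $G_L=\nabla_Vf=0$, there is a $k\ge1$ with $G_{k-1}\ne0$ and $G_k=0$. Apply the foundation setting to $h(Y)=\mathcal L(YW_{k-1}\cdots W_1)$ at the pair $(VQ_k,W_k)$. Then $G=G_{k-1}$, and (3) gives

$$\lambda_{lj}=-W_{lj}c_{lj},\qquad|\lambda_{lj}|=|c_{lj}|,\qquad\sum_j\lambda_{lj}=0.\tag{5}$$

Let $S_j=\{l:\lambda_{lj}<0\}$. We claim that $|S_j|\le2s-1$. This is clear if $g_j=0$. Otherwise, all the vectors $W_{lj}v_l$ lie in the real hyperplane $\{z:\Im(g_j^*z)=0\}$, so $K_j$ has codimension at most $2s-1$. If $|S_j|\ge2s$, some nonzero $a\in K_j$ is supported on $S_j$. Moving only column $j$ in this direction makes (4) negative, a contradiction.

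Let $T=\{l:c_l=0\}$, and let $E$ be the complex span of $\{v_l:l\in T\}$, of dimension $e$. Every $g_j$ is orthogonal to $E$, so $\operatorname{rank}C\le s-e$. By (5), $\nu_l=1/2$ for each $l\notin T$. Lemma 1 yields

$$n_k-|T|\le2(2s-1)(s-e).$$

Fix $j$ with $g_j\ne0$, and let $K$ consist of the vectors in $K_j$ supported on $T$. Its codimension in $\mathbb R^{n_k}$ is at most

$$2(2s-1)(s-e)+2e\le D.$$

Take $a\in K$ and $t\in\mathbb R$. Move column $j$ of $W_k$ in the direction $ta$, and the output layer in any direction $Z$. By (4),

$$0\le\nabla^2h[ZQ_kW_k,ZQ_kW_k]+2t\,\Re\big(i\,g_j^*ZQ_k(a\circ w_j)\big).$$

As $t$ and $Z$ are arbitrary, $Q_k(a\circ w_j)=0$. Real vectors that are independent over $\mathbb R$ are independent over $\mathbb C$, and multiplication by $w_j$ is invertible. Hence $\dim_{\mathbb C}\ker Q_k\ge n_k-D$. It follows that $\operatorname{rank}Q_1\le\operatorname{rank}Q_k\le D$.

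*Part 2.* We use induction on $L$. For $L=0$ we have $f=\mathcal L$, and the claim is immediate.

Let $L\ge1$, and suppose that $\theta$ is a local minimum with $\nabla\mathcal L(X)\ne0$. Part 1 gives $\operatorname{rank}Q_0\le\min\{D,N\}$. Since $D+2s=4s^2$, the left kernel $\mathcal K$ of $Q_0$ has dimension at least $2s$.

Apply Lemma 2 to $V$, $W_L$ and $\mathcal K$, and choose $Z$ small. Replacing $V$ by $V+Z$ does not change $X$. The new point has the same loss and lies in an open neighborhood on which $\theta$ is minimal. It is therefore also a local minimum.

By the submersion property, small changes of $W_L$ make $(V+Z)W_L$ cover a neighborhood of its current value. Hence $(W_1,\dots,W_{L-1},(V+Z)W_L)$ is a local minimum of the network of depth $L-1$, with the same $X$. This contradicts the induction hypothesis. $\square$

### 1.2 Construction of poor local minima

Identify $\mathbb C^s$ isometrically with $\mathcal H=\{z\in\mathbb C^{s+1}:\sum_pz_p=0\}$. Choose a simple graph with $s+1$ vertices and $r$ edges. For the edge $l=\{p,p'\}$ with $p<p'$, set $v_l=e_p-e_{p'}$. This fixes $V$. Its columns are pairwise non-parallel, and $s\ge2$.

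We describe the possible pairs of a gradient column and a weight column, and then balance them. The terminology is borrowed from prestress stability (Connelly and Whiteley [1996]).

**Definition 1.** *A pair $(g,w)\in\mathcal H\times\mathbb T^r$ is a stress if the numbers $\lambda_l=-w_lg^*v_l$ are real, and $\sum_l\lambda_la_l^2>0$ for all nonzero $a\in\mathbb R^r$ with $V(a\circ w)=0$. Its functional is $\ell(Z)=\Re(g^*Zw)$.*

We use two families. In both, all the numbers $c_l=g^*v_l$ are nonzero, and $w_l=-\sigma_l\bar c_l/|c_l|$ for signs $\sigma_l$. Thus $\lambda_l=\sigma_l|c_l|$.

*Outer stresses.* Take any such $g$ and all $\sigma_l=1$. Then all $\lambda_l$ are positive.

*Star stresses.* Take a vertex $p$, a number $\delta>0$ and a vector $y\in\mathbb R^{s+1}$ with distinct entries. Let $g$ be the projection of $e_p+i\delta y$ onto $\mathcal H$. Put $\sigma_l=-1$ on the edges at $p$, and $\sigma_l=1$ on the others.

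To check that this is a stress, note that $w_l$ is purely imaginary off the star of $p$, while $\Re w_l\ne0$ on it. Taking real parts of $V(a\circ w)=0$ in $\mathbb C^{s+1}$ gives $\sum_{l\ni p}a_l\Re(w_l)v_l=0$. The vectors of a star are independent, so $a$ vanishes on the star. All remaining $\lambda_l$ are positive, as required.

Write $z_l$ for the columns of $Z$, and split the directions for $V$ orthogonally into

$$\mathcal G=\{Z:z_l\in i\mathbb Rv_l\text{ for all }l\},\qquad\mathcal S=\{Z:\Im(v_l^*z_l)=0\text{ for all }l\}.$$

Every stress functional vanishes on $\mathcal G$, and $\dim_{\mathbb R}\mathcal S=r(2s-1)$.

**Lemma 3.** *If $\ell(Z)\ge0$ for every stress, then $Z\in\mathcal G$.*

*Proof.* Consider two random stresses. The first is outer, with $g$ standard complex Gaussian in $\mathcal H$. The second is a star stress, with $p$ uniform and $y$ an independent standard Gaussian vector.

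In both cases $\bar\lambda=\mathbb E\lambda_l$ does not depend on $l$. It is positive in the first case. In the second case it tends to $-2/(s+1)$ as $\delta\to0$, so we fix $\delta$ that makes it negative.

Exchanging the two endpoints of $l$ preserves the law of $(g,\sigma_l)$ and changes the sign of $w_l$. The row vector $\mathbb E[w_lg^*]$ therefore changes sign under this exchange, and is a multiple of $v_l^*$. Its product with $v_l$ is $-\bar\lambda$, and $\|v_l\|^2=2$. Hence

$$\mathbb E\,\ell(Z)=-\tfrac12\bar\lambda\,\langle V,Z\rangle.$$

Both expectations are nonnegative, and the two values of $\bar\lambda$ have opposite signs. So both expectations vanish, and $\ell(Z)=0$ for almost every outer stress. By continuity,

$$\sum_l\Re\Big(\frac{\bar c_l}{|c_l|}\,g^*z_l\Big)=0\qquad\text{whenever all }c_l\ne0.\tag{6}$$

Fix $l$, and choose $g_0\perp v_l$ that is not orthogonal to any other column of $V$. Such vectors are dense in $v_l^\perp$. Substitute $g=g_0+t\zeta v_l$ in (6), with $|\zeta|=1$, and let $t\downarrow0$. The $l$-th term tends to $\Re(\zeta g_0^*z_l)$, while the limits of the other terms do not depend on $\zeta$. Thus $g_0^*z_l=0$, and $z_l=\gamma_lv_l$ for some $\gamma_l\in\mathbb C$.

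Now (6) reads $\sum_l\Re(\gamma_l)|g^*v_l|=0$, and this extends to all $g$ by continuity. Among the functions $|g^*v_{l'}|$, only the one with $l'=l$ fails to be differentiable at $g_0$. Hence $\Re\gamma_l=0$. $\square$

**Proof of Theorem 2.** We first take $L=1$.

*Balancing the stresses.* By Lemma 3 and separation, the nonnegative combinations of stress functionals fill the dual of $\mathcal S$. A set that positively spans $\mathbb R^d$ contains a positively spanning subset of at most $2d$ elements (Steinitz's theorem; see Davis [1954]). Choose such stresses $(g_j,w_j)$, for $1\le j\le J$, with $J\le2r(2s-1)$. Also choose an outer stress $(g_0,w_0)$.

The functional $-\ell_0-\sum_{j\ge1}\ell_j$ is a nonnegative combination of $\ell_1,\dots,\ell_J$. After multiplying $g_1,\dots,g_J$ by positive numbers, we may therefore assume that

$$\ell_0+\ell_1+\dots+\ell_J=0.\tag{7}$$

This holds on $\mathcal S$ and on $\mathcal G$, and hence for all $Z$.

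*A positive definite form.* With $\dot y_j$ and $b_j$ as in (4), define on $(\mathbb R^r)^{J+1}\times\mathcal S$ the quadratic form

$$H_\tau(a_0,\dots,a_J,Z)=\sum_{j=1}^J\|\dot y_j\|^2+\tau\sum_{j=0}^Jb_j(a_j,Z).$$

Suppose that the first sum vanishes. Then $\ell_j(Z)=\Re(g_j^*\dot y_j)=0$ for $j\ge1$, so $Z=0$ and $a_j\in K_j$ for $j\ge1$. The second sum becomes $\sum_{j,l}\lambda_{lj}(a_j)_l^2$. This is positive unless every $a_j$ is zero, by Definition 1 for $j\ge1$ and because stress $0$ is outer.

If $P\succeq0$ and $P'$ is positive definite on $\ker P$, then $P+\tau P'\succ0$ for small $\tau>0$, as a Schur complement shows. Fix $\tau>0$ for which $H_\tau$ is positive definite.

*The target.* For an integer $t\ge1$, let $N=1+tJ$. Let $W$ have one column $w_0$ and $t$ copies of the block $(w_1,\dots,w_J)$. Let $G$ have one column $t\tau g_0$ and $t$ copies of $(\tau g_1,\dots,\tau g_J)$. Set $F=VW-G$, so that $\nabla\mathcal L(VW)=G$.

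By (3) and (7), the point $(W,V)$ is critical. For $Z\in\mathcal S$, its Hessian (4) equals $\|\dot y_0\|^2$ plus one copy of $H_\tau$ for each block. These copies share the variables $a_0$ and $Z$. The Hessian is therefore positive definite on the slice $\mathbb T^{r\times N}\times(V+\mathcal S)$.

The loss is invariant under $(W',V')\mapsto(U^*W',V'U)$ for diagonal unitary $U$. Near $(W,V)$, every point is obtained from a nearby point of the slice in this way, with $U$ read off from the arguments of the numbers $v_l^*v_l'$. The orbit of a small closed ball in the slice is thus a compact neighborhood $\mathcal N$ with

$$f(W,V)=\min_{\mathcal N}f<\min_{\partial\mathcal N}f.\tag{8}$$

So $(W,V)$ is a local minimum, and its component in $\{f<\min_{\partial\mathcal N}f\}$ stays inside $\mathcal N$.

*The value.* Since $GW^*=0$, we have $\|F\|^2=\|VW\|^2+\|G\|^2$. Moreover, $\|VW\|^2=O(t)$ and $\|G\|^2\ge t^2\tau^2\|g_0\|^2$. Therefore

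$$\frac{f(W,V)}{\mathcal L(0)}=\frac{\|G\|^2}{\|F\|^2}\longrightarrow1\qquad(t\to\infty).$$

Choose $t$ so that this ratio exceeds $1-\eta$. Two neurons can fit the largest row of $F$, so $\inf f\le(1-1/s)\mathcal L(0)$. Hence the local minimum and its valley are spurious.

Both minima in (8) are continuous in $F$. The same conclusions thus hold for all nearby targets, at a minimizer of $f$ over $\mathcal N$. If $r\ge2s$, then $\inf f=0$ by (1), and $t=1$ already gives a spurious local minimum with $N=J+1\le4rs$.

*Larger depth.* A polynomial in complex variables that vanishes on the torus is identically zero. Since all hidden widths are at least $r$, some phase-only choice of $Q_1=W_L\cdots W_2$ therefore has rank $r$. The continuous map $\theta\mapsto(W_1,VQ_1)$ is then onto the parameter space of depth one, and it preserves the loss. Any preimage of the local minimum above has the stated properties. $\square$

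### 1.3 Local search

**Proof of Theorem 3.** Use the foundation setting with $h=\mathcal L$, and put $\Delta=GW^*+\mu V$. Then $\|\Delta\|\le\epsilon$, and (3) gives

$$|c_{lj}|\le|\lambda_{lj}|+\epsilon,\qquad\sum_j\lambda_{lj}\le\mu\|v_l\|^2+\epsilon\|v_l\|.$$

Let $S_j=\{l:\lambda_{lj}<-\epsilon\}$. By (4), no nonzero vector of $K_j$ is supported on $S_j$, so $|S_j|\le2s$.

For $l\in S_j$ we have $|c_{lj}|\le\lambda_{lj}+2|c_{lj}|$. For $l\notin S_j$ we have $|c_{lj}|\le\lambda_{lj}+3\epsilon$. Summing over $j$ and using $3N\epsilon\le\mu$,

$$(1-2\nu_l)\|c_l\|_1\le\mu\big(\|v_l\|^2+\|v_l\|+1\big).$$

Put $\kappa=4s^2+1$. Lemma 1 gives $\sum_l\nu_l\le2s^2$, so at most $4s^2$ indices have $\nu_l>2s^2/\kappa$. Choose a set $T$ of $2s+1$ other indices. Then

$$\|c_l\|_1\le3\kappa\mu\max\{1,\|v_l\|^2\}\qquad(l\in T).\tag{9}$$

We next bound $\|v_l\|$ for $l\in T$. Suppose that $\|v_l\|\ge1$, and put $y=\|V^*v_l\|\ge\|v_l\|^2$. Multiplying the identity $GX^*=(\Delta-\mu V)V^*$ by $v_l^*$ on the left and $v_l$ on the right gives

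$$\mu y^2\le\epsilon\|v_l\|y+R\|c_l\|_1\|v_l\|\le\tfrac12\mu y^2+3\kappa\mu R\|v_l\|^3 .$$

Hence $\|v_l\|\le6\kappa R$. This bound also holds when $\|v_l\|<1$. By (9), $\|c_l\|_1\le108\kappa^3R^2\mu$ for all $l\in T$.

Fix $j$ with $g_j\ne0$, and choose a unit vector $a\in K_j$ supported on $T$. Let

$$Z=-i\,g_j(a\circ w_j)^*/\|g_j\|.$$

Then $\|Z\|=1$ and $\|ZW\|^2\le(2s+1)N$. By (4), the mixed second derivative in the orthogonal directions $a$ and $Z$ is $\|g_j\|$. The Cauchy–Schwarz inequality for the form $\nabla^2f_\mu+\epsilon I\succeq0$ yields

$$\|g_j\|^2\le\big(108\kappa^3R^2\mu+\epsilon\big)\big(\beta(2s+1)N+\mu+\epsilon\big)\le545\,\kappa^3s\beta NR^2\mu .$$

Sum over $j$ and use $\kappa\le5s^2$. $\square$

**Proof of Corollary 1.** We use the following consequence of Nesterov and Polyak [2006, Theorem 1]. Suppose that a nonnegative function has an $M$-Lipschitz Hessian on a closed convex set whose interior contains the initial sublevel set. Then their method decreases the function monotonically. It finds a point with gradient norm at most $\epsilon$ and Hessian $\succeq-\epsilon I$ in a number of steps polynomial in $M$, $1/\epsilon$ and the initial value.

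Set

$$B=\mathcal L(V^0W^0)+\tfrac12\|V^0\|^2,\quad R=1+\|F\|+\sqrt{2B},\quad\mu=\frac{\delta}{10^5s^7N^2R^2},\quad\epsilon=\frac{\mu}{3N}.$$

On the initial sublevel set of $f_\mu$ we have $\|X\|\le R$ and $\|V\|\le\sqrt{2B/\mu}$. Regard $A$ as a real matrix. On the convex set $\{(A,V):\|V\|\le1+\sqrt{2B/\mu}\}$, the third derivatives of $f_\mu$ are polynomially bounded in the stated quantities. Apply Theorem 3 with $\beta=1$ and $\nabla\mathcal L(X)=X-F$. $\square$

### 1.4 Connectivity

**Lemma 4.** *Let $F\in\mathbb C^{s\times m}$ and $\rho>0$, and put*

$$\mathcal O=\{(W,V)\in\mathbb T^{r\times m}\times\mathbb C^{s\times r}:\|VW-F\|<\rho\}.$$

1. *If $r\ge4s^2+2s+1$, every component of $\mathcal O$ contains points with $\|VW-F\|$ arbitrarily small.*
2. *If $r\ge(2s+1)^2$, then $\mathcal O$ is path-connected.*

*Proof.* The set $\mathcal O$ is open in a manifold, so its components are open and path-connected.

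*Part 1.* Let $\theta_0$ lie in a component $\mathcal C$, and form $f_\mu$ from the square loss. For small $\mu>0$ we have $f_\mu(\theta_0)<\rho^2/2$. The set $\{f_\mu\le f_\mu(\theta_0)\}$ is then compact and contained in $\mathcal O$, so its intersection with $\mathcal C$ is compact.

A minimizer of $f_\mu$ on this intersection is a local minimum, and it has $\|X\|\le\|F\|+\rho$. By Theorem 3 with $\epsilon=0$, its error tends to zero as $\mu\to0$.

*Part 2.* Split the neurons into a spare group $(W',V')$ of size $2s$ and a main group $(W'',V'')$. Part 1 applies to the main group. By (1), we may fix $(W'_*,V'_*)$ with $V'_*W'_*=F$.

Starting from any point of $\mathcal O$, choose a path that takes the spare group to $(W'_*,V'_*)$. Divide it into finitely many pieces, on each of which $V'W'$ changes by less than $\rho/2$.

Before each piece, apply Part 1 to the main group with target $F-V'W'$. This brings the error below $\rho/2$ without leaving $\mathcal O$. Then traverse the piece, which also stays in $\mathcal O$.

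At the end, $V'W'=F$ and $\|V''W''\|<\rho$. Scale $V''$ to zero, and then move $W''$ to the all-ones matrix. Every point of $\mathcal O$ has now been joined to the same point. $\square$

**Proof of Theorem 4.** The map $\theta\mapsto X$ is the composition of the maps

$$\pi_k:(W_1,\dots,W_k,V)\longmapsto(W_1,\dots,W_{k-1},VW_k),$$

which are onto by (1). It suffices to show that $\pi_k^{-1}(O)$ is connected for every connected open set $O$.

Cover $O$ by boxes contained in it. Here a box is the product of a connected open set of $(W_1,\dots,W_{k-1})$ and an open ball. By Lemma 4, the preimage of each box is connected. By surjectivity, overlapping boxes have overlapping preimages. Since $O$ is connected, any two boxes are joined by a finite chain of overlapping boxes. Hence $\pi_k^{-1}(O)$ is connected, and it is path-connected because it is open.

For convex $\mathcal L$, apply this to the convex open set $\{\mathcal L<\alpha\}$. $\square$

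**Proof of Corollary 2.** Let $\boldsymbol\Phi\in\mathbb C^{N\times q}$ have columns $\Phi(x_1),\dots,\Phi(x_q)$. The functions $\omega\mapsto e^{i\omega^\top x_p}$ are linearly independent, so $\boldsymbol\Phi$ has rank $q$ for some frequencies with $\Omega'=\Omega$. By analyticity, it has rank $q$ for a dense set of $(\Omega,\Omega')$.

Every component of a strict sublevel set is open, and so contains a point with such frequencies. Freeze them. By (1), $X$ ranges over $\mathbb C^{s\times N}$, so the predictions $\Re(X\boldsymbol\Phi)$ range over $\mathbb R^{s\times q}$. The frozen network therefore has the same infimum as the whole network.

By Theorem 4, the corresponding strict sublevel set of the frozen network is connected, and hence lies in the given component. That component thus has the global infimum. $\square$
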